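# Lower Bounds for Online Caching Based on Next-Request Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The universal caching algorithm of Pandurangan and Szpankowski acts on estimates of the probability that one page will be requested before another. We ask how well any algorithm can do, against the optimal online algorithm, when estimates are replaced by exact forecasts. For cache size $k$ and guarantees uniform over mixing sources, even the *joint* law of the next-request times of all pages does not allow a ratio below $2-O((\log k)/k)$. Pairwise probabilities are known to give ratio 2, so this is tight as $k\to\infty$. Given instead the law of the whole request string over the next $d\ge2$ periods in which every page appears, the best ratio lies between $1+(1-O(k^{-1/2}))/(2d)$ and $1+1/(2d-2)$. The hard sources are Markov of order $O(\log n)$ and depend on the horizon $n$. A single source suffices against an algorithm with a fixed window and database. We also give first-order chains on which the Pandurangan–Szpankowski eviction rule, run with any consistent estimator, has asymptotic ratio arbitrarily close to 2.

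**Keywords:** Online Computation; Caching; Lower Bound; Stochastic Model.

## 1 Introduction

A universal online algorithm often has two parts: an estimator that forecasts some feature of the future input, and a rule that acts on the forecast. A better estimator can remove statistical error, but it cannot recover what was lost in choosing the feature. This paper measures that loss for caching.

In caching, requests to $N$ pages are served with a cache holding $k<N$ of them. A request to an absent page is a *fault*, and that page must then replace a cached one. The requests come from a random source. We compare expected faults with those of $ON$, the best online algorithm that knows the source.

Our starting point is the algorithm of Pandurangan and Szpankowski [12]. It finds earlier copies of the current context by pattern matching [7], and reads the string after each copy until all cached pages have appeared. From these *delay strings* it estimates pairwise order probabilities, which it passes to the linear program of Lund et al. [10]. The ratio stated in [12] is $4+o(1)$. The authors ask for better guarantees and propose sliding-window and fixed-database variants.

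There are two natural ways to improve this scheme. One could extract more than pairwise statistics from the delay strings, or one could read longer strings. We bound the possible gain from both by giving the algorithm the *exact* conditional law of what it would have estimated. Call a string containing every page a *cover*. For guarantees uniform over mixing sources, and as $k\to\infty$, the picture is as follows.

| Exact forecast available | Lower bound, all algorithms | Upper bound |
|---|---|---|
| Pairwise order probabilities | $2$ | $2$ (known [11]) |
| Joint law of all next-request times | $2$ | $2$ |
| Law of the next cover | $3/2$ | $2$ |
| Law of the next $d\ge2$ covers | $1+\frac1{2d}$ | $1+\frac1{2d-2}$ |

The lower bounds allow randomization and unlimited memory and computation. Since such an algorithm can eventually learn a fixed source, the hard source depends on the horizon. For algorithms with a fixed window and database it does not. Separately, we show that the linear program used in [12] loses a factor approaching 2 already on fixed first-order chains.

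Section 2 reviews earlier work. Section 3 describes the forecasts, algorithms and request sequences. Section 4 states and proves the results, and Section 5 lists what remains open.

## 2 Background and Related Work

Karlin, Phillips and Raghavan [9] studied caching for a known Markov chain and gave an efficient algorithm within a constant factor of $ON$. Lund, Phillips and Reingold [10] obtained the factor 4 for general sources by evicting from a *dominating distribution*, which depends only on pairwise order probabilities. Pabbaraju and Vakilian [11] improved the analysis to 2 and proved a lower bound of 1.5907 for one choice of dominating distribution.

The closest work is that of Vakilian [13], who raised this lower bound to 2. His examples use deliberately unfavorable choices among the dominating distributions, and so show that the analysis of [11] is tight for that class as a whole. They do not constrain other rules. On his directed cycles, for example, the optimal solution of the linear program is an optimal caching policy. Our Theorem 4.3 applies to every optimal solution of the program. Our Theorem 4.1 applies to all algorithms, even with much richer forecasts, at the price of higher-order sources.

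Predictions of the *realized* future behave differently. Exact next-request times give ratio 1 by Belady's rule [2]. Albers [1] studied lookahead measured in distinct pages, and Jiang, Panigrahi and Sun [8] showed the limits of next-request predictions for weighted paging. Fairstein, Naor and Tsachor [4] considered distributional knowledge over a limited horizon, for weighted paging with independent requests.

We use several known ideas. Sweeping all pages outside a shrinking set is familiar from the lower bound of Fiat et al. [5], and averaging over hard inputs is Yao's method [14]. Our upper bounds combine the usual exchange argument for Belady's rule with the symmetric game behind dominating distributions [10], known in social choice as maximal lotteries [6].

## 3 Forecasts, Algorithms and Request Sequences

Let $X_1,X_2,\ldots$ be the requests. The algorithms being compared start from the same full cache. When $N=k+1$, the unique uncached page is called the *hole*. Put
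$$\tau_t(a)=\min\{t'>t:X_{t'}=a\},\qquad T_0(t)=t,\qquad T_{j+1}(t)=\max_a\tau_{T_j(t)}(a).$$
Thus $T_j(t)$ is the end of the $j$th successive cover after time $t$, and it is nondecreasing in $t$. Every algorithm faults at least $N-k$ times during a cover.

**Definition 3.1 (Forecast)** The *depth-0 forecast* at time $t$ is the conditional law of the vector $(\tau_t(a))_a$ given $X_1^t$. For $d\ge1$, the *depth-$d$ forecast* is the conditional law of $X_{t+1}^{T_d(t)}$ given $X_1^t$.

A *depth-$d$ algorithm* may be randomized and may know $N$, $k$ and the horizon $n$. When serving $X_t$, it knows $X_1^t$ and the depth-$d$ forecasts at times $0,\ldots,t$. It has no other access to the source.

An algorithm *with window $W$* chooses its eviction distribution from only the following: $t$, its cache, the last $W$ requests and forecasts, and a database of $W$ consecutive requests from an independent run of the source.

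Each forecast determines those of smaller depth. The depth-0 forecast determines $P(a,b)=\Pr(\tau_t(b)<\tau_t(a)\mid X_1^t)$, where $P(a,a)=0$.

**The LP rule [10, 12].** On a fault with cache $C$, evict according to a distribution $\mu$ on $C$ minimizing
$$\max_{a\in C}\sum_{b\in C}P(a,b)\mu(b).\tag{1}$$

For $d\ge2$ we play a similar game with plans in place of pages.

**Epoch Algorithm.** At time $t<n$, starting with $t=0$, do the following.

1. Let the epoch end at the stopping time $T=\min(T_{d-1}(t),n)$. A *plan* $\sigma$ is one of the finitely many deterministic online rules for the epoch, started from the current cache. Write $c(\sigma)$ for its number of faults and $C(\sigma)$ for its final cache.
2. For caches with $C\setminus C'=\{p_1<\dots<p_r\}$ and $C'\setminus C=\{q_1<\dots<q_r\}$, let $D(C',C)$ count the indices $i$ with $\tau_T(p_i)<\tau_T(q_i)$. From the depth-$d$ forecast compute
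$$K(\sigma',\sigma)=E\big[c(\sigma')-c(\sigma)+\mathbf 1_{\{T<n\}}D(C(\sigma'),C(\sigma))\mid X_1^t\big].$$
3. Draw a plan from a distribution $\mu$ minimizing $\max_\sigma\sum_{\sigma'}\mu(\sigma')K(\sigma',\sigma)$. Follow it through time $T$, and then begin a new epoch.

We now describe the hard inputs, on the pages $0,1,\ldots,k$. Each of the two constructions takes a *secret* $s\in\mathbb Z_m^R$ and produces a random word $Y$ consisting of $R$ stages. We write $Q_s$ for the law of $Y$ and identify $\mathbb Z_m$ with $\{1,\ldots,m\}$. The length of $Y$ is nonrandom, independent of $s$, and proportional to $R$. To *sweep* a set is to request its pages in increasing order.

**Construction I (for $d=0$).** Let $m=\lfloor(k-1)/2\rfloor$. Take disjoint groups $G_0,G_1$ of $m$ pages each, avoiding pages 0 and 1. In stage $i$ the group $G_{i\bmod2}$ is *active*, and its $s_i$th page is the *target*. Order the active group uniformly at random as $y_1,\ldots,y_m$, independently in each stage. Let $J$ be the position of the target. The stage has rounds $j=1,\ldots,m$:

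1. *Announce* $y_j$ by requesting $0^r1^{m+1-r}$, where $y_j$ is the $r$th page of its group.
2. Sweep all pages outside $\{y_j,\ldots,y_m\}$. If $j>J$, replace each request to the inactive group by a request to page 0. If $j\le J$, we call the sweep *full*.
3. Request $y_j$.

The target is requested no later, in distribution, than the other active pages. Its value is that the other group falls silent exactly when it is requested.

**Construction II (for $d\ge1$).** Let $m=\lfloor\sqrt{(k+1)/2}\rfloor$ and take two disjoint $m\times m$ arrays of pages. A stage consists of $d$ passes. Each pass has a *list* $y_1,\ldots,y_m$ of pages from one array. With $Z_1,\ldots,Z_m$ denoting the rows of the other array, the pass runs as follows:

1. For $j=1,\ldots,m$, perform *step $j$*: sweep all pages outside $\{y_j,\ldots,y_m\}\cup Z_1\cup\dots\cup Z_{j-1}$, and then request $y_j$.
2. Perform the *clearing*: sweep all pages outside the next list.

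The first list of stage $i$ is a row in a fresh uniformly random order $\pi_i$. For $i=1$ the row is fixed. The *target* is the page of this row in column $s_i$, and $J$ is its position in the list. After each of the first $d-1$ passes, the next list consists of the first pages of $Z_1,\ldots,Z_m$, in that order. After pass $d$, the next list is the row $Z_J$.

Here the position of the target has no visible effect until $d$ covers have passed.

**The source $\mathcal S_f$.** Let the *guard* be $F=(0\,1\cdots k)^{d+1}$. Fix an integer $g$ and a *key* $f:\{0,1\}^g\to\mathbb Z_m^R$. A *block* is the random word
$$0^{\Lambda+e}\;1\;\langle u\rangle\;\ell\;F\;Y\;F.$$
The bit $e$, the *pad* $u\in\mathbb Z_m^R$ and the *label* $\ell\in\{0,1\}^g$ are independent and uniform. The word $\langle u\rangle$ is a binary encoding of fixed length $O(R)$. Given $e,u,\ell$, the *body* $Y$ has law $Q_s$ with $s=u+f(\ell)$. We take $\Lambda$ to be one more than the length of $1\langle u\rangle\ell FYF$. Blocks then have length $\lambda-1$ or $\lambda$, where $\lambda=2\Lambda$.

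The source $\mathcal S_f$ is the stationary version of a concatenation of independent blocks. Block 0 is the one containing time 1.

## 4 Main Results and Analysis

We use the class of sources of [12], and assume that every page has positive probability. Every page then recurs almost surely.

**Definition 4.1 (Mixing Source)** A stationary source is *mixing* if there is a bounded function $\phi(j)\to0$ such that $|\Pr(AB)-\Pr(A)\Pr(B)|\le\phi(j)\Pr(A)\Pr(B)$ whenever $A$ depends on $X_1^t$ and $B$ on $X_{t+j}^\infty$.

Let $A_n$ and $ON_n$ count the faults of an algorithm and of the optimal online algorithm for horizon $n$. Write $H_m=\sum_{r\le m}1/r$. With $m$ as in the corresponding construction, put
$$c_0(k)=2-\frac{H_m}{m},\qquad c_d(k)=1+\frac{1-1/m}{2d}\quad(d\ge1).$$

**Theorem 4.1** *Fix $k\ge7$ and $d\ge0$, and let $N=k+1$.*

*(a) For all large $n$ and every depth-$d$ algorithm, there is a mixing Markov source of order $O(\log n)$ with*
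$$E[ON_n]=\Omega(n)\quad\text{and}\quad E[A_n]\ge\big(c_d(k)-O(1/\log n)\big)E[ON_n].$$
*The implied constants depend only on $k$ and $d$.*

*(b) For every $W$, every $\epsilon>0$ and every algorithm with window $W$ and depth-$d$ forecasts, there is a mixing Markov source of finite order with*
$$\limsup_{n\to\infty}E[A_n]/E[ON_n]\ge c_d(k)-\epsilon.$$

**Theorem 4.2** *For all $N>k$, all mixing sources and all $n$, the LP rule with exact probabilities satisfies $E[A_n]\le\frac{2k}{k+1}E[ON_n]$. For $d\ge2$, the Epoch Algorithm satisfies $E[A_n]\le\big(1+\frac1{2d-2}\big)E[ON_n]$.*

The first assertion only slightly refines the factor 2 of [11]. Together the two theorems give the table in Section 1, even if an additive term $o(n)$, uniform over sources, is allowed.

**Theorem 4.3** *For every $\epsilon>0$ there are $k$ and an irreducible aperiodic first-order Markov chain on $k+1$ pages with the following property. Suppose the LP rule is run, with any tie-breaking, on estimates $\tilde P$ whose maximum error at time $t$ tends to 0 in probability. Then $\liminf_n E[A_n]/E[ON_n]\ge2-\epsilon$.*

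This hypothesis covers exact probabilities. Lemma 4.2 of [12] asserts it for the pattern matching estimator.

We begin the proofs with an exchange argument. Let $V_t(C)$ be the least expected number of faults at times $t+1,\ldots,n$ of an online algorithm that knows the source and starts from cache $C$, given $X_1^t$.

**Lemma 4.1** *Let $p\in C$, $q\notin C$ and $C'=C-p+q$. Any online algorithm $B$ started from $C$ at time $t$ can be imitated by an online algorithm $B'$ started from $C'$, with at most $\mathbf 1\{\tau_t(p)<\tau_t(q)\}$ more faults. In particular,*
$$V_t(C')\le V_t(C)+\Pr(\tau_t(p)<\tau_t(q)\mid X_1^t).$$

**Proof.** Until the caches coincide, we keep them equal except that $B$ holds $p$ where $B'$ holds a page $q'$, initially $q$.

- If both fault, $B'$ copies the eviction, unless $B$ evicts $p$. In that case $B'$ evicts $q'$ and the caches coincide.
- If $q'$ is requested, only $B$ faults. Either it evicts $p$ and the caches coincide, or the evicted page becomes the new $q'$.
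- If $p$ is requested, only $B'$ faults. It evicts $q'$ and the caches coincide.

So $B'$ has at most one fault that $B$ does not have, and it occurs at time $\tau_t(p)$. If it occurs and $\tau_t(q)<\tau_t(p)$, then $B$ alone faulted at time $\tau_t(q)$. ∎

**Definition 4.2 (Hard Family)** In the *game* for $(Q_s)$, a hidden secret $s$ is chosen uniformly and $Y$ is drawn from $Q_s$. A player serves $Y$ online. At times $0,\ldots,|Y|$ it receives the depth-$d$ forecast for the word $YF$ under $Q_s$. It may choose its initial cache after the forecast at time 0. The family is *$(\alpha,\beta)$-hard* if:

1. every randomized player has at least $\alpha R$ expected faults;
2. an online algorithm that knows $s$ has at most $\beta R+1$ faults from any initial cache.

By Lemma 4.1, the second condition follows from a bound of $\beta R$ for one initial hole.

**Lemma 4.2** *For $d=0$, Construction I is $(2-H_m/m,\,1)$-hard.*

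**Proof.** Knowing $s$, start with the hole at the first target, and evict the next target whenever a target is requested. The evicted page lies in the inactive group, so it is not requested in the rest of the current stage. In the next stage it first appears at the end of its own round. This costs one fault per stage.

We next show that the forecasts reveal little. Consider a time $t$ in some stage at which exactly $j\ge0$ of its announcements are complete. Under $Q_s$, given the requests so far, the random orders are uniform subject to the announcement symbols already seen. This conditional law does not depend on $s$. There are two cases, and $s$ and the past requests determine which one holds.

- *Case $J>j$.* The sweep of round $j+1$ is full and lies wholly in the future. It contains every page except $y_{j+1},\ldots,y_m$, and those are next requested at the ends of their own rounds. Round lengths are fixed. Hence $(\tau_t(a))_a$ is a function of the current order alone.
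- *Case $J\le j$.* The rest of the stage is determined by the current order and $J$. The first sweep of the next stage is full, and the pages it omits first appear at the ends of their own rounds. Hence $(\tau_t(a))_a$ is a function of $J$, the current order and the next order. After the last stage the fixed word $F$ follows, and the same conclusion holds.

The forecasts can therefore be computed by a player who is told, after each announcement $j$, whether $J=j$. It suffices to consider such a player. Since $s$ is uniform, the positions $J$ of the different stages are uniform, independent of each other, and independent of the orders.

Fix a stage and a round $j$, and let $r=m-j+1$. We have $\Pr(J\ge j)=r/m$. Condition on this event and on the player's view before round $j$. Then $y_j$ is uniform among the $r$ remaining active pages, and independently $J$ is uniform on $\{j,\ldots,m\}$. If the hole is one of those $r$ pages, it equals $y_j$ with probability $1/r$. Otherwise it is requested in the full sweep. Thus
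$$\Pr(J>j\text{ and a fault occurs in round }j)\ge\frac rm\cdot\frac1r\Big(1-\frac1r\Big).$$
Summing over $r$ gives at least $1-H_m/m$ expected faults before round $J$. Rounds $J,\ldots,m$ form a cover and force one more. ∎

**Lemma 4.3** *For $d\ge1$, Construction II is $\big(d+\frac{m-1}{2m},\,d\big)$-hard.*

**Proof.** Knowing $s$, keep the hole at the $J$th page of each list. In the first pass this is the target, and its request reveals $J$. When $y_J$ is requested, evict the first page of $Z_J$ in passes $1,\ldots,d-1$, and evict the next target, which also lies in $Z_J$, in pass $d$. The remaining steps avoid $Z_J$, and the clearing avoids the next list. This costs $d$ faults per stage.

Steps $1,\ldots,m$ of a pass form a cover, since the first sweep contains all pages outside the list. So every player has at least $d$ faults per stage.

It also follows that a forecast issued before stage $i$ reaches no further than step $m$ of pass $d$ of that stage. Up to that point, $Y$ is a function of $\pi_1,\ldots,\pi_i$ and $s_1,\ldots,s_{i-1}$. Hence all requests and forecasts before stage $i$ are functions of $\pi_1,\ldots,\pi_{i-1}$ and $s_1,\ldots,s_{i-1}$. The player's hole at the start of the stage and the row used by its first list are therefore jointly independent of $(\pi_i,s_i)$.

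Let $\mathcal E$ be the event that $J\ge2$ and this hole is requested during steps $1,\ldots,J-1$ of the first pass. If the hole is outside the list, $\mathcal E$ has probability $1-1/m$. If it is in the list, $\mathcal E$ says that it strictly precedes the target, which has probability $(m-1)/(2m)$.

On $\mathcal E$, put $j=J-1$ and cut the stage immediately after step $j$ of each pass. The first of the $d+1$ pieces contains a fault. Each of the others is a cover:

- Consider a piece between two cuts, and let $y'_1,\ldots,y'_m$ be the later list. For $l>j$, the page $y'_l\in Z_l$ is swept in step $l$ of the earlier pass. For $l\le j$, it is requested in step $l$ of the later pass. All other pages are in the first sweep of the later pass.
- The last piece contains $Z_J$ in the sweep of step $J$, and all other pages in the clearing.

So there are at least $d+1$ faults on $\mathcal E$. ∎

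To transfer these bounds to stationary sources, we must check that exact forecasts do not give away the key, even before the block boundaries are known.

**Lemma 4.4** *The source $\mathcal S_f$ is a mixing Markov source of order at most $3\lambda$, and it has the following properties.*

*(i) For a word $x$ of length $t$, the probability of $X_1^t=x$ given the block boundaries depends on $f$ only through its values at the length-$g$ subwords of $x$. The same is true of the forecast given $X_1^t=x$.*

*(ii) In a block numbered 2 or higher, the forecasts during the body are those of the game. During the opening guard they are functions of the game's forecast at time 0. The other forecasts in the block are functions of the current block prefix that do not involve $f$.*

**Proof.** The prefix of the current block is a finite irreducible Markov chain. It is aperiodic because blocks have two consecutive lengths. The request $X_t$ is its last letter, so the source is mixing, with exponentially decaying $\phi$. Maximal runs of at least $\Lambda$ zeros occur exactly at the starts of blocks. The last $3\lambda$ requests therefore determine the prefix, which gives the bound on the order.

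For (i), condition on the boundaries, whose law does not involve $f$. A guard lying wholly after time $t$ contains $d+1$ covers, so the quantity being forecast is determined by the end of that guard. Only bodies whose opening guard starts by time $t$ can therefore affect $X_1^t$ or this quantity. The label of such a body ends before $t$. If it starts at time 1 or later, it is a subword of $x$. Otherwise its pad lies wholly before time 1, and summing over the pad makes the secret uniform, whatever $f$ is. This proves the claim for the joint probability of $x$ and any value of the forecast quantity. Summing over the boundaries and normalizing proves it for the forecast.

For (ii), the requests determine the boundaries once block 1 has been seen, and blocks are independent. So a forecast is the conditional law given the current prefix. During the body it reaches no further than the closing guard. During the opening guard, the rest of the guard is fixed, and the forecast reaches no further than the game's forecast at time 0. At all other times the next opening guard lies wholly in the future and hides the next body. ∎

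**Proof of Theorem 4.1.** Use the construction for depth $d$. It is $(\alpha,\beta)$-hard with $\alpha/\beta=c_d(k)$.

From block 2 on, an algorithm that knows $f$ knows the boundaries, and it learns each secret before the body starts. It pays at most one fault before the opening guard, where only pages 0 and 1 occur. Hence, for every $f$,
$$E[ON_n]\le\Big(\frac n{\lambda-1}+2\Big)(\beta R+2|F|+2)+2\lambda.\tag{2}$$
Blocks $2,\ldots,\lfloor n/\lambda\rfloor-1$ end by time $n$. Every stage contains a cover, so $ON_n\ge(\lfloor n/\lambda\rfloor-2)R$. Now choose $f$ uniformly at random.

(a) Take $R=\lceil\log_2n\rceil$ and $g=2R$. Then $\lambda=\Theta(\log n)$ and $E[ON_n]=\Omega(n)$.

Fix one of the blocks just listed. Reveal all earlier requests and boundaries, and the values of $f$ at all length-$g$ subwords of these requests. By Lemma 4.4(i), this determines all earlier forecasts and leaves the other values of $f$ independent and uniform.

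The new label is uniform and independent of these data and of $f$. With probability at least $1-n2^{-g}\ge1-1/n$, its value under $f$ has not been revealed. In that case the secret is uniform given the revealed data and $e,u,\ell$. By Lemma 4.4(ii), the algorithm then acts on the body as a player in the game. Averaged over $f$,
$$E[A_n]\ge(\lfloor n/\lambda\rfloor-2)(1-1/n)\alpha R.$$
Some key attains this bound, and comparison with (2) proves (a).

(b) Now $R$ and $g$ are constants. Consider block $i\ge W+2$. Let $U$ consist of the boundaries before this block, the preceding $W$ blocks with their secrets, the database, and the values of $f$ at the length-$g$ subwords of the database. Then $U$ reveals at most $2W$ values of $f$. By Lemma 4.4(i) and the independence of blocks, the other values remain independent and uniform.

By Lemma 4.4(ii), $U$ determines the window at the start of block $i$. The only other information the algorithm carries into the block is its hole $\xi$. Since the values of $f$ are independent given $U$,
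$$\sum_{w\in\{0,1\}^g}I(f(w);\xi\mid U)\le I(f;\xi\mid U)\le\ln(k+1).$$
The triple $(e,u,\ell)$ of block $i$ is independent of $(f,U,\xi)$. By Pinsker's inequality [3] and Jensen's inequality, replacing $s$ by an independent uniform secret changes the law of $(U,\xi,e,u,\ell,s)$ in total variation by at most
$$\delta=2W\,2^{-g}+\sqrt{2^{-g-1}\ln(k+1)}.$$
After this replacement the algorithm is a player in the game. So its expected cost on the body, averaged over $f$, is at least $\alpha R-|Y|\delta$.

Sum this bound over the blocks. There are finitely many keys, so one key attains the sum for infinitely many $n$. By (2), for that key,
$$\limsup_n\frac{E[A_n]}{E[ON_n]}\ge\Big(1-\frac1\lambda\Big)\frac{\alpha R-|Y|\delta}{\beta R+2|F|+2}.$$
Choose $R$ large and then $g$ large. ∎

**Proof of Theorem 4.2.** By the minimax theorem, the minimum of (1) is at most
$$\max_\nu\sum_{a,b}\nu(a)P(a,b)\nu(b)=\max_\nu\frac{1-\sum_a\nu(a)^2}{2}=\frac{k-1}{2k},$$
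where $\nu$ ranges over distributions on the cache. At a fault on page $x$, let $a$ minimize $V_t(C+x-a)$. By Lemma 4.1, evicting $b$ instead raises the value by at most $P(a,b)$. Summing the optimality equation for $V$ over time gives
$$E[A_n]-E[ON_n]\le\frac{k-1}{2k}E[A_n],$$
which is the first claim.

For the Epoch Algorithm, put $h=N-k$. We have $D(C',C)+D(C,C')=|C\setminus C'|\le h$, and so
$$K(\sigma',\sigma)+K(\sigma,\sigma')\le h\Pr(T<n\mid X_1^t).$$
The same use of the minimax theorem shows that the game in Step 3 has value at most $\frac h2\Pr(T<n\mid X_1^t)$.

Let $\sigma$ be the plan of an optimal algorithm started from the current cache $C$, so that $V_t(C)=E[c(\sigma)+V_T(C(\sigma))\mid X_1^t]$. Let $\sigma'$ be the sampled plan. Apply Lemma 4.1 at time $T$, once for each pair $(p_i,q_i)$, and recall that $V_n=0$. This gives
$$E[c(\sigma')+V_T(C(\sigma'))\mid X_1^t,C]\le V_t(C)+\frac h2\Pr(T<n\mid X_1^t).$$
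Summing over epochs, $E[A_n]-E[ON_n]$ is at most $h/2$ times the expected number of epochs ending before $n$. Each such epoch contains $d-1$ disjoint covers and costs $ON$ at least $(d-1)h$. The second claim follows. ∎

**Proof of Theorem 4.3.** Fix $L\ge2$, and put $M=L^2$ and $\gamma=\frac12+\frac1{2L}$. The pages form clusters $S_1,\ldots,S_M$ of $L$ pages each, and a path $v_1,\ldots,v_L$. For a small $\eta>0$, the chain moves as follows.

- From $S_i$ it goes to a uniform page of $S_i$ with probability $1-\eta$, and otherwise leaves the cluster.
- On leaving $S_i$ with $i<M$, it enters $S_{i+1}$.
- On leaving $S_M$, which we call a *lap*, it goes to $v_1$ with probability $\gamma$, and otherwise enters $S_1$.
- It traverses the path in order and then enters $S_1$.

Clusters are always entered at a uniform page. The chain is irreducible and aperiodic.

*The choices of the LP rule.* Arrange the sets $S_1,\ldots,S_M,\{v_1\},\ldots,\{v_L\}$ in a cycle, and let $\Gamma(x)$ be the set preceding the one that contains $x$. Let $P^0$ be the limit, as $\eta\to0$, of the matrix $P$ at a fault on $x$. In this limit every stay in a cluster, including the rest of the current stay, requests all its pages.

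By symmetry, $P^0(a,b)=1/2$ for distinct $a,b\in\Gamma(x)$. For $a\in\Gamma(x)$ and $b\notin\Gamma(x)\cup\{x\}$, we have $P^0(a,b)=1$, with one exception: it equals $\gamma$ when $b$ is on the path and $x\in S_i$ with $i\ge2$.

Hence the uniform distribution on $\Gamma(x)$ gives (1) the value $z_0=\frac12-\frac1{2|\Gamma(x)|}$. For a distribution with mass $w$ outside $\Gamma(x)$, averaging over $a\in\Gamma(x)$ shows that (1) is at least
$$z_0(1-w)+\gamma w\ge z_0+w/L.$$
So if $\tilde P$ is entrywise within $\delta$ of $P^0$, every optimal solution for $\tilde P$ has $w\le2\delta L$. Let $I_n$ count the evictions outside $\Gamma(x)$. For any $\delta>0$ and all sufficiently small $\eta$, the consistency hypothesis gives
$$E[I_n]\le2\delta L\,E[A_n]+o(n).$$

*The cost of the LP rule.* Let $\mathrm{Lap}_n$ count the laps and $\mathrm{Path}_n$ the evictions of path pages. Between evictions counted by $I_n$, the hole moves backwards around the cycle of sets. A fraction $1/(L+1)$ of that cycle lies on the path, so
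$$\mathrm{Path}_n\le\frac{A_n}{L+1}+L(I_n+1)+I_n.$$
From any state, the expected number of laps until a given path page is requested is at most $1/\gamma\le2$. For a cluster page it is at most $1+\delta$ when $\eta$ is small. Charge each lap to the latest eviction, or to the initial hole. For sufficiently small $\delta$ this gives
$$E[\mathrm{Lap}_n]\le2+(1+\delta)E[A_n]+E[\mathrm{Path}_n]\le\Big(1+\frac1L\Big)E[A_n]+o(n).$$

*A better policy.* On a fault at $v_j$ with $j\ge2$, evict $v_{j-1}$. On any other fault, evict $v_L$. Apart from an initial constant, this pays $L$ faults per $L-1$ traversals of the path. Therefore
$$E[ON_n]\le\frac{\gamma L}{L-1}E[\mathrm{Lap}_n]+O(1).$$
Since $E[\mathrm{Lap}_n]=\Theta(n)$, we obtain
$$\liminf_n\frac{E[A_n]}{E[ON_n]}\ge\frac{2L(L-1)}{(L+1)^2},$$
which tends to 2 as $L\to\infty$. ∎

## 5 Concluding Remarks and Further Work

For large caches and guarantees uniform over sources, the pairwise probabilities estimated in [12] are as useful as the entire joint law of the next-request times. Ratio $1+\epsilon$ requires forecasts of about $1/(2\epsilon)$ covers, and that many suffice. The Epoch Algorithm shows only that this information is enough, and we make no claim about its efficiency. Our bounds also do not exclude convergence to $ON$ on each fixed source, at a rate depending on the source, by an algorithm with growing memory.

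Two quantitative questions remain. At depth 0 the optimal ratio lies between $2-O((\log k)/k)$ and $2-2/(k+1)$, and we do not know the order of its distance from 2. At depth 1, which corresponds to using everything in one delay string, the ratio for large caches lies between $3/2$ and 2. It would be interesting to know whether $1+1/(2d)$ is the exact limiting value for every $d\ge1$.
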